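# The Zeroth-Order Edge of Stability with Arbitrary Preconditioners and Mini-Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2026) determined the step size at which two-point zeroth-order (ZO) methods lose mean-square linear stability. Their result assumes full-batch evaluations and a preconditioner that commutes with the Hessian. We remove both assumptions. One scalar equation gives the exact threshold for every fixed preconditioner, momentum parameter and i.i.d. batch distribution at an interpolating minimum. With full batches the equation is in closed form. It shows that non-commutativity always lowers the threshold, and that the sharp correction to the trace bound is the Kantorovich constant of the preconditioner. With mini-batches the Hessian trace is replaced by $\operatorname{Tr}(H^\dagger\,\mathbb E H_t^2)$, where $H_t$ is the batch Hessian. We also prove that, at large effective rank, almost every trajectory diverges exponentially at step sizes slightly above the mean-square threshold. The required margin is of optimal order.

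## 1 Introduction

ZO methods train a model from loss values alone, which makes them useful when backpropagation needs too much memory (Malladi et al., 2023). Their random search directions also restrict the step size. Song et al. (2026) computed this restriction on quadratics for ZO-GD, ZO-GD with momentum (ZO-GDM), and ZO-Adam with a frozen preconditioner $P$. They also observed that neural network training settles near the resulting boundary, where $\operatorname{Tr}(P^{-1}H)\approx2/\eta$.

Their ZO-Adam theorem requires $PH=HP$. If $P$ is diagonal with distinct entries, this forces the Hessian $H$ to be diagonal. They leave mini-batch training as an open problem. In addition, their criterion concerns second moments, which rare trajectories can dominate. We therefore ask: (i) *what is the threshold without commutativity and with mini-batches*, and (ii) *does it govern a single run*?

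Section 4 answers the first question exactly. Theorem 1 contains the three mean-square thresholds of Song et al. as special cases, and Theorems 2 and 3 derive the bounds in Table 1. Section 5 answers the second question when the effective rank is large.

The proofs rest on a quadratic energy whose expected increment is a scalar multiple of the mean squared batch gradient. Momentum creates two difficulties. The interaction between different modes need not be monotone in the step size entry by entry, so we prove monotonicity in the semidefinite order. Momentum also produces states in which the energy fluctuates strongly, and we control these with a bounded correction to its logarithm.

**Table 1.** Bounds on $2/\eta^\star_{\rm ms}$. Here $\lambda_1=\lambda_{\max}(P^{-1}H)$, and the other symbols are defined in Section 3.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Full batch, $PH=HP$ (Song et al.) | $\operatorname{Tr}(P^{-1}H)$ | $\operatorname{Tr}(P^{-1}H)+\frac{2\lambda_1}{1+\beta}$ |
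| Full batch, any $P$ (Theorem 2) | $\operatorname{Tr}(P^{-1}H)$ | $\chi\operatorname{Tr}(P^{-1}H)+\frac{2\lambda_1}{1+\beta}$ |
| Mini-batch, any $P$ (Theorem 3) | $\operatorname{Tr}(H^\dagger Q)/p_+$ | $\big(\operatorname{Tr}(H^\dagger Q)+2\theta L\big)/p_-+\frac{2\lambda_1}{1+\beta}$ |

## 2 Related work

**Zeroth-order optimization.** Guillaume and Chhor (2026) study mini-batch ZO-SGD under interpolation. They give sufficient step sizes in terms of dimension and expected smoothness, together with a worst-case lower bound. Our threshold is exact on each quadratic instance and allows momentum and preconditioning. Dbouk et al. (2026) show that the expected second moments in ZO-Adam vary little across coordinates. We use this observation in Section 6.

**Edge of stability.** Cohen et al. (2021, 2022) documented the phenomenon for first-order methods and analyzed Adam by freezing its preconditioner. The closest work to ours is Song et al. (2026), whose model and definitions we adopt. Kyo (2026) gives an exact full-batch threshold for random sign directions, a diagonal Hessian and a scalar preconditioner. That paper also notes that ZO-GD on a quadratic is a least-mean-squares filter, whose Gaussian theory goes back to Horowitz and Senne (1981) and Feuer and Weinstein (1985).

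**Dynamical stability analysis of optimizers.** Mulayoff and Michaeli (2024) determine the mean-square threshold of first-order SGD. Velikanov et al. (2023) and Andreyev et al. (2026) study the effect of momentum. Testing mean-square stability through the gain of a noise feedback loop is classical (Willems and Blankenship, 1971), and our energy is an instance of that idea. Almost sure and mean-square behavior can differ (Nascimento and Sayed, 2000; Ziyin et al., 2023). Our comparison of them uses a logarithmic Lyapunov function, in the tradition of Khasminskii (2012).

## 3 Preliminaries

**Linearized dynamics.** We place a common minimizer of the batch losses at the origin and replace each loss by its quadratic approximation $f_t(x)=\frac12x^\top H_tx$. The matrices $H_t\succeq0$ are i.i.d., with $\mathbb E\|H_t\|^2<\infty$ and mean $H\ne0$. The full loss is $f(x)=\frac12x^\top Hx$. *Full batch* means $H_t=H$.

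With independent directions $u_t\sim\mathcal N(0,I_d)$, the two-point estimator is
$$\hat g_t=\frac{f_t(x_t+\mu u_t)-f_t(x_t-\mu u_t)}{2\mu}\,u_t=u_tu_t^\top H_tx_t .$$

**Frozen ZO-Adam** has a preconditioner $P\succ0$, momentum $\beta\in[0,1)$, and updates
$$m_{t+1}=\beta m_t+(1-\beta)\hat g_t,\qquad x_{t+1}=x_t-\eta P^{-1}m_{t+1},\qquad m_0=0.\tag{1}$$
**ZO-GD** is the case $P=I$, $\beta=0$. **ZO-GDM** with step size $(1-\beta)\eta$ is the case $P=I$.

**Curvature quantities.** Choose $v_1,\dots,v_d$ with
$$Hv_i=\lambda_iPv_i,\qquad v_i^\top Pv_j=\delta_{ij},\qquad \lambda_1\ge\dots\ge\lambda_r>0,$$
and $\lambda_i=0$ for $i>r$. Then $\sum_iv_iv_i^\top=P^{-1}$. Let $p_-\le p_+$ be the extreme eigenvalues of $P$, and put
$$\kappa=p_+/p_-,\qquad \chi=\frac{(1+\kappa)^2}{4\kappa}.$$

The batch distribution enters through
$$Q=\mathbb EH_t^2\succeq H^2,\qquad \mathcal E(X)=\mathbb E[(H_t-H)X(H_t-H)].$$
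Since $H_t\succeq0$, it vanishes on $\ker H$ almost surely, and so $\ker Q=\ker H$. Let $L$ and $\theta\in[0,1]$ be the least constants with
$$Q\preceq LH,\qquad Q-H^2\preceq\theta Q.$$
Thus $L$ is the expected smoothness constant. With full batches, $L=\lambda_{\max}(H)$, $\theta=0$ and $\mathcal E=0$. We write $H^\dagger$ for the pseudoinverse and $\circ$ for the entrywise product.

## 4 Linear stability analysis

**Definition 1 (Mean-square stability).** The method (1) is *mean-square stable* if $\sup_t\mathbb E\|x_t\|^2<\infty$ for all $x_0$. The supremum of the stable step sizes is denoted $\eta^\star_{\rm ms}$.

We recall the known result and then state ours. The proofs are in Appendix A.

### 4.1 Full batches and commuting preconditioners

For $0<\eta<\bar\eta:=(1+\beta)/\lambda_1$, let
$$S_0(\eta)=\sum_{i=1}^r\frac{\eta\lambda_i}{2\big(1-\frac{\eta\lambda_i}{1+\beta}\big)}.$$

**Proposition 1 (Song et al., 2026, Theorems 1–3).** *With full batches and $PH=HP$, $\eta^\star_{\rm ms}$ is the root of $S_0(\eta)=1$.*

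### 4.2 The general case

Define
$$D_{ij}(\eta)=\lambda_i+\lambda_j-\frac{2\eta}{1+\beta}\lambda_i\lambda_j+\frac{\beta\eta}{1-\beta^2}(\lambda_i-\lambda_j)^2 .$$
For $0<\eta<\bar\eta$, set
$$\mathcal G_\eta(X)=\sum_{i,j\le r}\frac{\eta\,v_i^\top Xv_j}{D_{ij}(\eta)}\,v_iv_j^\top,\qquad W_k=(2\mathcal G_\eta\mathcal E)^k\,\mathcal G_\eta(Q),\qquad S(\eta)=\sum_{k\ge0}\operatorname{Tr}W_k .$$
Each $W_k$ is positive semidefinite (Appendix A.1), so $S$ takes values in $(0,\infty]$.

**Theorem 1 (Exact threshold).** *For every $P\succ0$, $\beta\in[0,1)$ and batch distribution, $S(\eta)/\sqrt\eta$ is nondecreasing, and $\eta^\star_{\rm ms}$ is the unique root of $S(\eta)=1$ in $(0,\bar\eta)$. Every smaller step size is mean-square stable and gives $\sum_t\mathbb Ef(x_t)<\infty$. Every larger step size is unstable. With full batches the equation is*
$$\sum_{i,j\le r}\frac{\eta\,\langle v_i,v_j\rangle\,\langle Hv_i,Hv_j\rangle}{\lambda_i+\lambda_j-\frac{2\eta}{1+\beta}\lambda_i\lambda_j+\frac{\beta\eta}{1-\beta^2}(\lambda_i-\lambda_j)^2}=1.\tag{2}$$

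*Proof sketch.* We construct a nonnegative quadratic form in $(x_t,x_{t-1})$ whose conditional drift is exactly $(S(\eta)-1)\,x_t^\top Qx_t$. A positive definite kernel representation shows that the noise gain grows at least as fast as $\sqrt\eta$. The drift therefore changes sign only once.

When $P$ and $H$ commute, the $v_i$ can be chosen orthogonal, and (2) becomes $S_0=1$. In general the spectrum of $P^{-1}H$ does not determine the threshold. The next theorem gives its extreme values.

**Theorem 2 (The cost of non-commutativity).** *Assume full batches, and let $\eta_{(s)}$ solve $sS_0(\eta)=1$. Then*
$$\eta_{(\chi)}\le\eta^\star_{\rm ms}\le\eta_{(1)} .$$
*The right inequality is an equality if and only if $PH=HP$. For every $\kappa$, $\beta$ and $\lambda_1,\dots,\lambda_r$, the left inequality is attained in dimension $2r$ with a diagonal $P$. In particular,*
$$\frac{2}{\chi\operatorname{Tr}(P^{-1}H)+\frac{2\lambda_1}{1+\beta}}\le\eta^\star_{\rm ms}\le\frac2{\operatorname{Tr}(P^{-1}H)},\tag{3}$$
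*and $\chi$ cannot be replaced by a smaller function of $\kappa$.*

**Remark 1 (Small commutators).** Song et al. support their assumption by measuring $\|PH-HP\|_F/\|PH\|_F$. This ratio alone gives no guarantee. Appendix A.3 gives instances where it is arbitrarily small while $\eta_{(1)}/\eta^\star_{\rm ms}$ is arbitrarily large.

**Theorem 3 (Mini-batch trace bounds).** *For every $P$, $\beta$ and batch distribution,*
$$\frac{\operatorname{Tr}(H^\dagger Q)}{p_+}\le\frac2{\eta^\star_{\rm ms}}\le\frac{\operatorname{Tr}(H^\dagger Q)+2\theta L}{p_-}+\frac{2\lambda_1}{1+\beta}.\tag{4}$$

**Corollary 1 (Overparameterized least squares).** *Let $P=I$, and let $a_1,\dots,a_n$ be linearly independent, with $n\ge2$. Suppose $H_t$ averages $a_ia_i^\top$ over a uniformly random set of $b$ indices. Then*
$$\frac nb\operatorname{Tr}H\le\frac2{\eta^\star_{\rm ms}}\le\frac nb\operatorname{Tr}H+4\lambda_{\max}(H)+\frac2b\max_i\|a_i\|^2 .$$

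## 5 Single trajectories lose stability near the mean-square edge

Below $\eta^\star_{\rm ms}$, Theorem 1 implies $f(x_t)\to0$ almost surely. For a converse, assume
$$\mathbb E\|H_tx\|^4\le\nu\,(x^\top Qx)^2\quad\text{for all }x.\tag{5}$$
Full batches satisfy this with $\nu=1$. Define
$$\varepsilon_\star=\frac{\eta^\star_{\rm ms}L}{p_-}\le\frac{2\kappa L}{\operatorname{Tr}(H^\dagger Q)},$$
where the inequality follows from (4). This is an inverse effective rank. For full-batch ZO-GD and ZO-GDM it is at most $2\lambda_{\max}(H)/\operatorname{Tr}H$.

**Theorem 4 (Almost sure divergence).** *There is a constant $C$, depending only on $\beta$ and $\nu$, with the following properties.*

*(a) If $1+C\varepsilon_\star\le\eta/\eta^\star_{\rm ms}\le1/(C\varepsilon_\star)$, then for every $x_0\notin\ker H$,*
$$\liminf_{t\to\infty}\frac1t\log\big(f(x_t)+f(x_{t-1})\big)>0\quad\text{almost surely}.\tag{6}$$

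*(b) For full-batch ZO-GD, the lower limit in (a) can be replaced by $1+C\varepsilon_\star^2$.*

*(c) Both orders are optimal. For some $c>0$, there are instances with $\beta=0$, bounded $\nu$ and $\varepsilon_\star\to0$ in which $x_t\to0$ almost surely at $\eta=(1+c\varepsilon_\star)\eta^\star_{\rm ms}$. There are also such instances of full-batch ZO-GD at $\eta=(1+c\varepsilon_\star^2)\eta^\star_{\rm ms}$.*

The proof is in Appendix B. For full-batch ZO-GD, the interval (3) has relative width of order $\varepsilon_\star$. The exact threshold thus locates the onset of almost sure divergence one order more precisely than the trace bounds do.

## 6 Discussion

**Why the commuting formula can be accurate for ZO-Adam.** For $g=H_tx_t$, the mean of $(\hat g_t)_i^2$ over $u_t$ is $\|g\|^2+2g_i^2$, which lies between $\|g\|^2$ and $3\|g\|^2$ (compare Dbouk et al., 2026). An idealized Adam preconditioner built from these conditional means therefore has $\kappa\le\sqrt3$ and
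$$\chi\le\tfrac12+\tfrac1{\sqrt3}<1.08 .$$
For this preconditioner, the full-batch bounds of Song et al. hold to within 8% for every Hessian. For a realized Adam preconditioner, $\chi$ can be read off its diagonal, so (3) needs no additional Hessian–vector products.

**Batch size.** When the trace term dominates, Corollary 1 places the boundary at $\operatorname{Tr}H\approx2b/(n\eta)$. This agrees qualitatively with the smaller traces that Song et al. observe under mini-batching. We have not tested the formula on neural networks.

**Interpolation.** If $H\succ0$, adding i.i.d. noise of finite variance to the batch gradients does not move the threshold. Below it, the second moments of the homogeneous system are summable from every state, by (11) below. They obey a linear recursion, so they decay geometrically, and Minkowski's inequality bounds the accumulated noise. Above it, the difference of two runs with shared randomness follows the unstable homogeneous system.

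## 7 Conclusion

We determined the mean-square threshold of Gaussian two-point methods with momentum, an arbitrary fixed preconditioner and mini-batches. At large effective rank, this threshold also marks the onset of almost sure divergence. The results concern linearized dynamics with a frozen preconditioner. The constant in Theorem 4 is not shown to be uniform in $\beta$, and that theorem makes no claim for $\eta>p_-/(CL)$. Why nonlinear training moves toward the boundary is a separate question.

## Appendix A. Proofs for the mean-square analysis

We first construct the energy and then prove Theorems 1–3. Two computations are deferred to Appendix C.

### A.1 The energy identity

Put $\alpha=(1-\beta)\eta$, $\xi_t=\hat g_t-Hx_t$ and $z_t=(x_t,x_{t-1})$, with $x_{-1}=x_0$. Then $z_{t+1}=Fz_t+B\xi_t$, where
$$F(x,x^-)=\big((1+\beta)x-\beta x^--\alpha P^{-1}Hx,\ x\big),\qquad B\xi=(-\alpha P^{-1}\xi,\ 0).$$
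The $\xi_t$ are martingale differences. For symmetric $X$, Isserlis' formula $\mathbb E[uu^\top Xuu^\top]=2X+\operatorname{Tr}(X)I$ gives
$$\mathbb E[\xi_t^\top X\xi_t\mid z_t]=x_t^\top\mathcal N(X)x_t,\qquad \mathcal N(X):=\operatorname{Tr}(X)Q+HXH+2\mathcal E(X).$$
Both $\mathcal E$ and $\mathcal N$ preserve the semidefinite order.

Write $F^tz=(\bar x_t,\bar x_{t-1})$ for the noise-free trajectory from $z$. Let $\gamma_i=1+\beta-\alpha\lambda_i$, and define
$$h_i(-1)=0,\qquad h_i(0)=1,\qquad h_i(t+1)=\gamma_ih_i(t)-\beta h_i(t-1).$$
The coordinates $c_{i,t}=v_i^\top Px_t$ satisfy
$$c_{i,t}=v_i^\top P\bar x_t-\alpha\sum_{s<t}h_i(t-1-s)\,v_i^\top\xi_s.\tag{7}$$

The noise-free coordinates with $i\le r$ decay geometrically when
$$\eta<\eta_{\rm mean}:=\frac{2(1+\beta)}{(1-\beta)\lambda_1}.$$
For such $\eta$, define $\Gamma_\eta$ as $\mathcal G_\eta$ but with denominators $D_{ij}+\eta\lambda_i\lambda_j$.

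Apply Lemma 4 with $c=\beta/(1-\beta^2)$, taking $a=2/(1+\beta)$ for $\mathcal G$ and $a=(1-\beta)/(1+\beta)$ for $\Gamma$. By the Schur product theorem, for $X\succeq0$ and $\eta\le\eta'$ in the respective domains,
$$\mathcal G_{\eta'}(X)\succeq\sqrt{\eta'/\eta}\;\mathcal G_\eta(X)\succeq0,\qquad \Gamma_{\eta'}(X)\succeq\sqrt{\eta'/\eta}\;\Gamma_\eta(X)\succeq0.\tag{8}$$

We use the seminorm $|x|=(x^\top Qx)^{1/2}$. The forms $|x|^2$, $f(x)$ and $\sum_{i\le r}(v_i^\top Px)^2$ all have kernel $\ker H$, so they are equivalent.

**Lemma 1 (Energy identity).** *Let $\eta<\eta_{\rm mean}$, and let $Y\succeq0$ vanish on $\ker H$. Define $V(z)=\sum_{t\ge0}\bar x_t^\top Y\bar x_t$. Then, for an instance-dependent constant $C_*$,*
$$V(x,x^-)\le C_*(|x|^2+|x^-|^2),\qquad V(B\xi)=\xi^\top\Gamma_\eta(Y)\xi,\tag{9}$$
$$\mathbb E[V(z_{t+1})\mid z_t]=V(z_t)+x_t^\top\big(\mathcal N\Gamma_\eta(Y)-Y\big)x_t.\tag{10}$$
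*Suppose also that $\eta<\bar\eta$ and $S(\eta)<\infty$. Take $W=\sum_kW_k$ and $Y=Q+HWH+2\mathcal E(W)$. Then $\Gamma_\eta(Y)=W$, and*
$$\mathbb E[V(z_{t+1})\mid z_t]=V(z_t)+(S(\eta)-1)\,|x_t|^2.\tag{11}$$

*Proof.* The series converges and defines a quadratic form in the coordinates $i\le r$ of $x$ and $x^-$. This gives the first part of (9). From $z=B\xi$, the noise-free coordinates are $-\alpha h_i(t)v_i^\top\xi$, so Lemma 3 gives the second part.

Since $V(Fz)=V(z)-x^\top Yx$ and $\xi_t$ is conditionally centered, (10) follows.

Now write $W=\sum_{i,j\le r}w_{ij}v_iv_j^\top$. The identity $W=\mathcal G_\eta(Q+2\mathcal E(W))$ says that
$$v_i^\top(Q+2\mathcal E(W))v_j=D_{ij}w_{ij}/\eta.$$
Also $v_i^\top HWHv_j=\lambda_i\lambda_jw_{ij}$. Adding these gives $\Gamma_\eta(Y)=W$. Finally, $\mathcal N(W)-Y=(S-1)Q$. ∎

**Lemma 2 (Size of the series).** *For $\eta<\bar\eta$, put $\phi=1-\frac{\eta\lambda_1}{1+\beta}$ and $\omega=\frac{\eta L}{2\phi p_-}$. Then $W_0\preceq\omega I$ and $W_k\preceq(2\theta\omega)^kW_0$.*

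*Proof.* We have $v_i^\top Hv_j=\lambda_i\delta_{ij}$ and $D_{ii}\ge2\lambda_i\phi$. Hence
$$W_0\preceq L\,\mathcal G_\eta(H)\preceq\frac{\eta L}{2\phi}P^{-1}\preceq\omega I.$$
It follows that $\mathcal E(W_0)\preceq\omega(Q-H^2)\preceq\omega\theta Q$, so $W_1\preceq2\theta\omega W_0$. Iterating the order-preserving map $2\mathcal G_\eta\mathcal E$ finishes the proof. ∎

### A.2 Proof of Theorem 1

**Existence and uniqueness of the root.** By (8) and induction on $k$, $W_k/\sqrt\eta$ is nondecreasing in $\eta$. So is $S/\sqrt\eta$. Lemma 2 gives $S\to0$ as $\eta\downarrow0$.

The matrix $[v_i^\top Qv_j]_{i,j\le r}$ is positive definite. If $\delta$ is its least eigenvalue, the Schur product theorem gives
$$W_0\succeq\delta\sum_{i\le r}\frac{\eta}{D_{ii}}v_iv_i^\top .$$
Thus $S\to\infty$ as $\eta\uparrow\bar\eta$. Moreover, $W_0$ is positive definite on $\operatorname{span}(v_1,\dots,v_r)$, which contains the range of every matrix $\mathcal G_\eta(X)$.

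As a sum of nonnegative continuous functions, $S$ is lower semicontinuous. It is therefore continuous, as a map into $(0,\infty]$, wherever it is infinite.

Suppose $S(\eta_0)<\infty$, and let $W$ be the sum of the series at $\eta_0$. For some $\delta'>0$,
$$2\mathcal G_{\eta_0}\mathcal E(W)=W-W_0\preceq(1-2\delta')W.$$
For $\eta$ near $\eta_0$ we then have $2\mathcal G_\eta\mathcal E(W)\preceq(1-\delta')W$ and $\mathcal G_\eta(Q)\preceq2W$. Hence $W_k(\eta)\preceq2(1-\delta')^kW$, and the series converges uniformly near $\eta_0$.

So $S$ is continuous everywhere, and $S=1$ has a unique root $\eta^\star$.

**Stability for $\eta<\eta^\star$.** Summing (11) gives
$$\sum_t\mathbb E|x_t|^2\le\frac{V(z_0)}{1-S}.$$
This bounds the coordinates $i\le r$ in $L^2$ and shows $\sum_t\mathbb Ef(x_t)<\infty$.

For $i>r$, the first term of (7) is constant and $0\le h_i\le1/(1-\beta)$. The noise terms are orthogonal in $L^2$, and $\mathbb E\|\xi_s\|^2\le(d+2)\mathbb E|x_s|^2$ is summable. These coordinates are therefore bounded in $L^2$ too.

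**Instability for $\eta^\star<\eta<\eta_{\rm mean}$.** Let $Y\succeq Q$ be the matrix that Lemma 1 assigns to $\eta^\star$. It satisfies $\mathcal N\Gamma_{\eta^\star}(Y)=Y$. Form $V$ from this $Y$ and the dynamics at step size $\eta$, and start from $x_0=v_1$. By (8) and (10),
$$\mathbb EV(z_t)\ge V(z_0)+\big(\sqrt{\eta/\eta^\star}-1\big)\sum_{s<t}\mathbb E|x_s|^2 .$$
If the method were stable, the left side would be bounded, so $\mathbb E|x_t|^2\to0$. Then (9) would give $\mathbb EV(z_t)\to0$. This contradicts $\mathbb EV(z_t)\ge V(z_0)>0$.

**Instability for $\eta\ge\eta_{\rm mean}$.** Here $\gamma_1\le-(1+\beta)$. By induction $(-1)^th_1(t)$ is nondecreasing, so $|h_1(t)|\ge1$ for $t\ge0$. Since $\mathcal N(v_1v_1^\top)\succeq Hv_1v_1^\top H$, equation (7) gives
$$\mathbb Ec_{1,t}^2\ge\alpha^2\lambda_1^2\sum_{s<t}\mathbb Ec_{1,s}^2 .$$
This diverges when $c_{1,0}=1$.

Thus $\eta^\star_{\rm ms}=\eta^\star$. With full batches $S=\operatorname{Tr}\mathcal G_\eta(H^2)$, which is the left side of (2). ∎

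### A.3 Proof of Theorem 2

Let $M$ be the matrix of $P$ in the orthonormal basis $P^{1/2}v_i$. Then
$$\langle v_i,v_j\rangle=(M^{-1})_{ij},\qquad \langle Hv_i,Hv_j\rangle=\lambda_i\lambda_jM_{ij}.$$
Set $K_{ij}=\eta\lambda_i\lambda_j/D_{ij}$ for $i,j\le r$, and $K_{ij}=0$ otherwise. The matrix $K$ has nonnegative entries, and it is positive semidefinite by Lemma 4. We have
$$S=\langle K,M\circ M^{-1}\rangle,\qquad S_0=\operatorname{Tr}K .$$

**Upper bound on the threshold.** We use Fiedler's (1961) inequality $M\circ M^{-1}\succeq I$ with its remainder. For $y\in\mathbb R^d$ and $Z=\operatorname{diag}(y)$, expanding the square shows that
$$y^\top(M\circ M^{-1})y=\operatorname{Tr}(ZMZM^{-1})=\|y\|^2+\tfrac12\big\|M^{-1/2}(ZM-MZ)M^{-1/2}\big\|_F^2 .$$
Writing $K=\sum_ly_ly_l^\top$ gives $S\ge S_0$, and so $\eta^\star_{\rm ms}\le\eta_{(1)}$.

**Equality.** If $\eta^\star_{\rm ms}=\eta_{(1)}$, all remainders vanish at this step size. Thus $(y_{l,i}-y_{l,j})M_{ij}=0$ for all $l,i,j$. When $\lambda_i\ne\lambda_j$ we have $K_{ii}\ne K_{jj}$, so $y_{l,i}\ne y_{l,j}$ for some $l$, and $M_{ij}=0$. Hence $P$ commutes with $P^{-1/2}HP^{-1/2}$, and therefore with $H$.

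Conversely, if $PH=HP$, choose the $v_i$ to be common eigenvectors. Then $M$ is diagonal and $S=S_0$.

**Lower bound on the threshold.** Write $M=\bar pI+E$ with $\bar p=(p_-+p_+)/2$. As in the proof of Kantorovich's inequality, the chord bound for $1/x$ on $[p_-,p_+]$ gives $M^{-1}\preceq(\bar pI-E)/(p_-p_+)$. Since $K\circ M\succeq0$,
$$S=\langle K\circ M,M^{-1}\rangle\le\frac{\bar p^2\operatorname{Tr}K-\sum_{i,j}K_{ij}E_{ij}^2}{p_-p_+}\le\chi S_0 .$$
Thus $\eta^\star_{\rm ms}\ge\eta_{(\chi)}$. The bounds (3) now follow from
$$\frac\eta2\operatorname{Tr}(P^{-1}H)\le S_0\le\frac{\eta}{2\phi}\operatorname{Tr}(P^{-1}H).$$

**Sharpness.** Take the direct sum, over $i\le r$, of the blocks
$$P^{(i)}=\begin{pmatrix}1&0\\0&\kappa\end{pmatrix},\qquad H^{(i)}=\frac{\lambda_i}2\begin{pmatrix}1&\sqrt\kappa\\\sqrt\kappa&\kappa\end{pmatrix}.$$
In block $i$ we have $v_i=(1,\kappa^{-1/2})/\sqrt2$ and $\|v_i\|^2\|Hv_i\|^2=\chi\lambda_i^2$. Hence $S=\chi S_0$. When the $\lambda_i$ are equal, the lower bound in (3) is also attained. ∎

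For Remark 1, take one such block with $\lambda_1=1$ and append the scalar block $P=H=p$. For every $p>0$,
$$\frac2{\eta^\star_{\rm ms}}=\chi+1+\frac2{1+\beta},\qquad \frac2{\eta_{(1)}}=2+\frac2{1+\beta},$$
where $\chi$ refers to the first block and can be arbitrarily large. The relative commutator tends to zero as $p\to\infty$.

### A.4 Proofs of Theorem 3 and Corollary 1

The vectors $H^{1/2}v_i/\sqrt{\lambda_i}$, $i\le r$, form an orthonormal basis of the range of $H$. Therefore
$$T:=\operatorname{Tr}(H^\dagger Q)=\sum_{i\le r}\frac{v_i^\top Qv_i}{\lambda_i}.$$
Since $\operatorname{Tr}(PW_0)=\sum_{i\le r}\eta\,v_i^\top Qv_i/D_{ii}$ and $2\lambda_i\phi\le D_{ii}\le2\lambda_i$,
$$\frac{\eta T}{2p_+}\le\operatorname{Tr}W_0\le\frac{\eta T}{2\phi p_-}.$$
At $\eta=\eta^\star_{\rm ms}$ we have $S=1$, so Lemma 2 gives
$$1-2\theta\omega\le\operatorname{Tr}W_0\le1.$$
(The left inequality is trivial if $2\theta\omega\ge1$.) Combining the last two displays and substituting for $\omega$ and $\phi$ proves (4). ∎

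In Corollary 1, the inclusion probabilities of single indices and of pairs give
$$Q=\frac{n(b-1)}{b(n-1)}H^2+\frac{n-b}{b(n-1)}\cdot\frac1n\sum_i\|a_i\|^2a_ia_i^\top .$$
Thus $L\le\lambda_{\max}(H)+\max_i\|a_i\|^2/b$. Linear independence gives $a_i^\top H^\dagger a_i=n$, so
$$T=\frac{n(b-1)+n(n-b)}{b(n-1)}\operatorname{Tr}H=\frac nb\operatorname{Tr}H .$$
Now apply (4) with $\theta\le1$. ∎

## Appendix B. Proof of Theorem 4

**Proposition 2.** *Assume (5), and put $\varepsilon=\eta L/p_-$. There are $c,C>0$, depending only on $\beta$ and $\nu$, such that $\varepsilon\le c$ and $S(\eta)\ge1+C\varepsilon$ imply (6) for every $x_0\notin\ker H$. For full-batch ZO-GD, the second condition can be weakened to $S(\eta)\ge1+C\varepsilon^2$.*

This implies parts (a) and (b). Indeed, put $\rho=\eta/\eta^\star_{\rm ms}$. Then $\varepsilon=\rho\varepsilon_\star$, which the upper limit in (a) makes small, and $S\ge\sqrt\rho$ by Theorem 1. If $\rho\ge4$, then $S\ge2$. If $\rho\le4$, then $S-1\ge(\rho-1)/3$ and $\varepsilon\le4\varepsilon_\star$. In both cases Proposition 2 applies once the constant in Theorem 4 is large enough.

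### B.1 Proof of Proposition 2

Constants without a star depend only on $\beta$ and $\nu$. We take $\varepsilon\le1/4$, and smaller where stated.

**Setup.** From $H^2\preceq Q\preceq LH$ we get $\|H\|\le L$ and $Q\preceq L^2I$. Hence
$$\eta\lambda_1\le\varepsilon,\qquad \alpha|P^{-1}Hx|\le\varepsilon|x|.$$
In particular $\eta<\bar\eta$. Lemma 2 gives $1\le S<\infty$ and $\|W\|\le\varepsilon$. Let $Y$ and $V$ be as in (11). Then $Q\preceq Y\preceq(1+2\varepsilon)Q$.

Consider one step from a state $z=(x,x^-)$, scaled so that $V(z)=1$. Primes denote values after the step. Define the scale-invariant quantity $q=|x|^2/V\in[0,1]$. Expanding the quadratic form gives
$$V'=A+J+N,\qquad A=V(Fz),\quad J=2\langle y,\xi\rangle,\quad N=\xi^\top W\xi,$$
for a vector $y$ determined by $z$. Here
$$1-(1+2\varepsilon)q\le A\le1.$$
Cauchy–Schwarz for the form $V$ gives $\langle y,\xi\rangle^2\le A\,\xi^\top W\xi$ for all $\xi$, so $\|y\|^2\le\varepsilon$.

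For a unit vector $e$, Gaussian moment bounds and (5) give $\|\langle e,\xi\rangle\|_{L^4}\le C\sqrt q$. Apply this in the direction of $y$, and to the eigenvectors of $W$ together with Minkowski's inequality. We obtain
$$\mathbb EJ=0,\qquad\|J\|_{L^4}\le C\sqrt{\varepsilon q},\qquad\mathbb EN\ge Sq,\qquad\|N\|_{L^2}\le CSq.\tag{12}$$

**Step 1: deterministic estimates.** Along a noise-free trajectory, put $s_t=\bar x_t-\beta\bar x_{t-1}$. Then $|s_{t+1}-s_t|\le\varepsilon|\bar x_t|$, so
$$|s_t|^2-|s_{t+1}|^2\le2\varepsilon|s_t||\bar x_t| .$$
Sum over $t\ge1$, using $|s_t|\to0$ and $\sum_{t\ge0}|\bar x_t|^2\le V$. This gives $|s_1|^2\le4\varepsilon V$ for every starting state.

For the starting state $B\xi$ we have $\bar x_{-1}=0$, so we may sum from $t=0$. This gives $|\alpha P^{-1}\xi|^2\le4\varepsilon N$. Since $x'=\beta x+s_1-\alpha P^{-1}\xi$,
$$|x'|\le\beta\sqrt q+2\sqrt\varepsilon\,(1+\sqrt N).\tag{13}$$

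Because $V(F^tz)\le1$, we also have $|s_t|\le2\sqrt\varepsilon$ for all $t\ge1$. Thus $|\bar x_t|\ge\beta^t\sqrt q-2\sqrt\varepsilon/(1-\beta)$. By Cauchy–Schwarz,
$$\frac1{\sqrt{1-\beta^2}}\ge\sum_{t\ge0}\beta^t|\bar x_t|\ge\frac{\sqrt q}{1-\beta^2}-C\sqrt\varepsilon .$$
Hence $q\le1-\beta^2+C\sqrt\varepsilon$, and so
$$A\ge\beta^2-C\sqrt\varepsilon.\tag{14}$$

If $\beta=0$, then $|s_1|=|\bar x_1|\ge(1-\varepsilon)|x|$, which gives $q\le8\varepsilon$. For small $\varepsilon$ we therefore always have $A\ge A_0$, where $A_0=\beta^2/2$ if $\beta>0$ and $A_0=1/2$ if $\beta=0$.

**Step 2: the lower tail of $V'$.** Condition on the batch and let $g=H_tx$. Averaging over $u$, and using $\|Hx\|\le1\le S$, gives
$$\mathbb E_uV'\ge A-2\sqrt\varepsilon(\|g\|+1)+\|g\|^2\ge A_0-2\sqrt\varepsilon-\varepsilon\ge A_0/2$$
for small $\varepsilon$.

The inequality of Carbery and Wright (2001) states that a nonzero polynomial $p$ of degree at most four in a standard Gaussian vector satisfies $\mathbb P(|p|\le\delta\,\mathbb E|p|)\le C\delta^{1/4}$ for all $\delta>0$, with an absolute constant. Applying it to $V'$ as a polynomial in $u$ yields
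$$V'>0\ \text{almost surely},\qquad\mathbb E(\log_-V')^2\le C,\tag{15}$$
where $\log_-=\max(-\log,0)$.

**Step 3: drift of the logarithm.** Put $\tilde S=\min(S,2)$ and $\Delta=A-1+J+(\tilde S/S)N$. Then $V'\ge1+\Delta$. By (12),
$$\mathbb E\Delta\ge(\tilde S-1-2\varepsilon)q,\qquad\mathbb E\Delta^2\le C(\varepsilon q+q^2).$$

Let $G=\{|J|\le\tau\}$, where $\tau\in(0,A_0/2]$ is a constant fixed in Step 4. Markov's inequality gives $\mathbb P(G^c)\le C\varepsilon^2q^2$. On $G$ we have $1+\Delta\ge A_0/2$, and so $\log V'\ge\Delta-C\Delta^2$. On $G^c$ we use Cauchy–Schwarz and (15). Together these give
$$\mathbb E\log V'\ge\mathbb E\Delta-C\,\mathbb E\Delta^2-C\,\mathbb P(G^c)^{1/2}\ge(\tilde S-1-C\varepsilon)q-Cq^2.\tag{16}$$

**Step 4: a bounded correction.** We find constants $C_2$ and $R_0<1$ such that $\Psi=(q-C_2\varepsilon)_+$ satisfies
$$\mathbb E\Psi'\le R_0\Psi+C\varepsilon q.\tag{17}$$
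If $\beta=0$, take $C_2=8$ and $\tau=1/4$. Then $\Psi$ vanishes identically.

Let $\beta>0$. By (13),
$$|x'|^2\le(1+\tau)\beta^2q+8(1+\tau^{-1})\varepsilon(1+N).$$
On $G$ we have $V'\ge A-\tau+N\ge\frac{A_0}2(1+N)$. Hence, on $G$,
$$q'\le Rq+C_1\varepsilon,\qquad R=\frac{(1+\tau)\beta^2}{A-\tau+N},\qquad C_1=\frac{16(1+\tau^{-1})}{A_0}.$$

Put $q_0=(1-\beta^2)/4$. If $q\le q_0$, then $A\ge(1+\beta^2)/2$, so
$$R\le\frac{(1+\tau)\beta^2}{(1+\beta^2)/2-\tau}.$$
If $q>q_0$, then (12) and the Paley–Zygmund inequality give $\mathbb P(N\ge q_0/2)\ge\pi_0$, with $\pi_0>0$ depending only on $\nu$. Once $\varepsilon$ is small in terms of $\tau$, (14) gives $A\ge\beta^2-\tau$. Then
$$\mathbb ER\le(1+\tau)\beta^2\left(\frac{1-\pi_0}{\beta^2-2\tau}+\frac{\pi_0}{\beta^2-2\tau+q_0/2}\right).$$

Both right sides have limits below one as $\tau\downarrow0$. Fix $\tau$ so that both are at most some $R_0<1$, and set $C_2=C_1/(1-R_0)$.

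- If $q\le q_0$, then on $G$ we have $q'-C_2\varepsilon\le R_0(q-C_2\varepsilon)$, so $\Psi'\le R_0\Psi$.
- If $q>q_0$, then $\mathbb E[\Psi';G]\le R_0q\le R_0\Psi+C_2\varepsilon q/q_0$.

In both cases $\mathbb E[\Psi';G^c]\le\mathbb P(G^c)\le C\varepsilon q$. This proves (17).

Since $q^2\le C_2\varepsilon q+\Psi$, we can combine (16) and (17). For a large enough constant $C_3$, the function $\Phi=\log V-C_3\Psi$ satisfies
$$\mathbb E\Phi'-\Phi\ge\delta q,\tag{18}$$
with $\delta=\tilde S-1-C\varepsilon$. The hypotheses of the proposition make $\delta$ positive.

**Step 5: exponential growth.** By (9) and $V(z)=x^\top Yx+V(Fz)$, there is an instance-dependent $c_*>0$ with $|x|^2+|\bar x_1|^2\ge c_*$. Also $\bar x_1=\mathbb Ex'$, and $\mathbb EV'\le S$ by (11). Therefore
$$|\bar x_1|^2\le\big(\mathbb E\sqrt{q'V'}\big)^2\le S\,\mathbb Eq',\qquad\text{and so}\qquad q+S\,\mathbb Eq'\ge c_* .$$

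Start from $x_0\notin\ker H$. By (15), $V(z_t)>0$ for all $t$ almost surely. By scale invariance, the estimates above hold conditionally at every step. The strong law for bounded martingale differences gives
$$\liminf_t\frac1t\sum_{s<t}q(z_s)\ge\frac{c_*}{1+S}.$$

By (15) and $\mathbb EV'\le S$, the increments of $\Phi(z_t)$ have uniformly bounded conditional second moments. The martingale strong law and (18) now give
$$\liminf_t\frac1t\log V(z_t)\ge\frac{\delta c_*}{1+S}>0 .$$
Together with (9) and $|x|^2\le2Lf(x)$, this proves (6).

**Step 6: full-batch ZO-GD.** The case $S\ge2$ is already covered, so assume $1\le S\le2$. Here
$$W=\tfrac\eta2H(I-\eta H)^{-1},\qquad V=\eta^{-2}x^\top Wx,$$
where the second formula follows from (9). With $g=Hx$ we have $\frac2\eta Wx=g+2Wg$. Hence
$$\Delta=V'-1=\langle u,g\rangle^2(u^\top Wu-1)-2\langle u,g\rangle\langle u,Wg\rangle .$$

Gaussian hypercontractivity gives $\|u^\top Wu-S\|_{L^8}\le C\|W\|_F\le C\sqrt\varepsilon$. Since $\|g\|^2=q$, Hölder's inequality yields
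$$\|\Delta\|_{L^4}\le Cq(S-1+\sqrt\varepsilon).$$
Repeat the first inequality of (16) with $G=\{|\Delta|\le1/2\}$. Using $\mathbb E\Delta=(S-1)q$ and $q\le8\varepsilon$, we get
$$\mathbb E\log V'\ge(S-1)q-C\|\Delta\|_{L^4}^2\ge\big[(S-1)(1-C\varepsilon)-C\varepsilon^2\big]q .$$
The bracket is positive when $\varepsilon$ is small and $S-1$ exceeds a large multiple of $\varepsilon^2$. Step 5 then applies. ∎

### B.2 Proof of Theorem 4(c)

Take $P=I$, $\beta=0$ and $H_t=\zeta_tI$, with i.i.d. scalars $\zeta_t\ge0$ of mean one. By rotational invariance, the ratios $\|x_{t+1}\|^2/\|x_t\|^2$ are i.i.d. copies of $1+\Delta$, where
$$\Delta=\eta\zeta u_1^2Z,\qquad Z=\eta\zeta\|u\|^2-2,$$
and $u_1$ now denotes the first coordinate of $u$. Setting $\mathbb E\Delta=0$ gives
$$\eta^\star_{\rm ms}=\frac{2}{(d+2)\,\mathbb E\zeta^2},\qquad \varepsilon_\star=\frac2{d+2}.$$
At $\eta=(1+\delta)\eta^\star_{\rm ms}$ we have $\mathbb E\Delta=2\eta\delta$. Fix $c\in(0,1)$ and let $d\to\infty$ in two cases.

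- Let $\zeta$ be uniform on $\{1/2,3/2\}$ and $\delta=c\varepsilon_\star$. Then $Z\to2\zeta/\mathbb E\zeta^2-2\ne0$ in every $L^p$. Put $j=2$.
- Let $\zeta=1$ and $\delta=c\varepsilon_\star^2$. Then $(u_1,\sqrt dZ)$ converges in law, with all moments, to independent centered normals of variances $1$ and $8$. Put $j=3$.

In each case, for large $d$,
$$\mathbb E\Delta\le C'c\,d^{-j},\qquad\mathbb E\Delta^2\ge c'd^{-j},\qquad\mathbb E|\Delta|^3=o(d^{-j}),$$
with absolute constants $C',c'>0$. Since $\log(1+\Delta)\le\Delta-\Delta^2/2+\Delta^3/3$, we get $\mathbb E\log(1+\Delta)<0$ for small $c$ and large $d$. The strong law gives $x_t\to0$ almost surely. ∎

## Appendix C. Technical lemmas

**Lemma 3 (Impulse responses).** *For $\eta<\eta_{\rm mean}$ and $i,j\le r$,*
$$\alpha^2\sum_{t\ge0}h_i(t)h_j(t)=\frac{\eta}{D_{ij}+\eta\lambda_i\lambda_j}.$$

*Proof.* Put
$$\sigma=\sum_{t\ge0}h_i(t)h_j(t),\qquad \sigma'=\sum_{t\ge0}h_i(t+1)h_j(t),\qquad \sigma''=\sum_{t\ge0}h_i(t)h_j(t+1).$$
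The recursion gives
$$\sigma'=\gamma_i\sigma-\beta\sigma'',\qquad\sigma''=\gamma_j\sigma-\beta\sigma',\qquad\sigma-1=(\gamma_i\gamma_j+\beta^2)\sigma-\beta\gamma_i\sigma'-\beta\gamma_j\sigma''.$$
Eliminating $\sigma'$ and $\sigma''$ yields
$$\frac1\sigma=1-\beta^2-\frac{1-\beta}{1+\beta}\gamma_i\gamma_j+\frac{\beta(\gamma_i-\gamma_j)^2}{1-\beta^2}.$$
Substituting $\gamma_i=1+\beta-\alpha\lambda_i$ gives
$$\frac1{\alpha^2\sigma}=\frac{\lambda_i+\lambda_j}\eta-\frac{1-\beta}{1+\beta}\lambda_i\lambda_j+\frac{\beta(\lambda_i-\lambda_j)^2}{1-\beta^2}=\frac{D_{ij}}\eta+\lambda_i\lambda_j .\qquad∎$$

**Lemma 4 (Kernel monotonicity).** *Let $a>0$ and $c\ge0$. For $0<\eta<2/(a\lambda_1)$, the matrix*
$$\left[\frac{\sqrt\eta}{\lambda_i+\lambda_j-a\eta\lambda_i\lambda_j+c\eta(\lambda_i-\lambda_j)^2}\right]_{i,j\le r}$$
*has positive entries, is positive semidefinite, and is nondecreasing in $\eta$ in the semidefinite order.*

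*Proof.* Put
$$s_{ij}=\lambda_i+\lambda_j-a\eta\lambda_i\lambda_j>0,\qquad w_{ij}=\sqrt{c\eta}\,(\lambda_i-\lambda_j).$$
All functions below act entrywise. For $t\ge0$, the following matrices are positive semidefinite:

- $e^{-ts}$, because its entries are $e^{-t\lambda_i}e^{-t\lambda_j}e^{ta\eta\lambda_i\lambda_j}$;
- $e^{-t\sqrt s}$, because $x\mapsto e^{-t\sqrt x}$ is the Laplace transform of a probability measure on $[0,\infty)$;
- $e^{-tw^2}$ and $\cos(tw)$, which are Gaussian and cosine kernels.

By the Schur product theorem,
$$\frac1{s+w^2}=\int_0^\infty e^{-ts}e^{-tw^2}\,dt\succeq0,\qquad\frac{s-w^2}{(s+w^2)^2}=\int_0^\infty t\,e^{-t\sqrt s}\cos(tw)\,dt\succeq0 .$$
The first formula proves semidefiniteness. For monotonicity, differentiation gives
$$2\sqrt\eta\;\frac{d}{d\eta}\,\frac{\sqrt\eta}{s_{ij}+w_{ij}^2}=\frac{s_{ij}-w_{ij}^2}{(s_{ij}+w_{ij}^2)^2}+\frac{2a\eta\lambda_i\lambda_j}{(s_{ij}+w_{ij}^2)^2}.$$
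The first matrix on the right is positive semidefinite by the second integral formula. The second matrix is an entrywise product of positive semidefinite matrices. ∎
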